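\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\Letters}{\textnormal{\textsc{Alph}}}
\newcommand{\Ints}{\textnormal{\textsc{Int}}}
\newcommand{\Index}{\mathrm{Index}}
\newcommand{\Retr}{\mathrm{Retrieval}}

\title{Selective Indexing and Retrieval as Nearest-Key Search:\\ A Short Proof of RoPE Feasibility}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers trained on multi-hop tasks have been observed to repeat two basic operations: Selective Index, which follows a numerical offset, and Retrieval, which follows a symbol. The Feasibility theorem of Urrutia et al.\ (2026) states that each is computed, up to any fixed length, by one softmax attention head with a single RoPE frequency. We give a short proof. After a small shift of the keys, both functions just copy the token whose key is nearest to the query on a circle. The proof needs no residual stream, value matrix, decoding analysis, or passage to the limit of hard attention. We also derive the accompanying discrepancy bounds, with two necessary corrections.
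\end{abstract}

\section{Introduction}

Explicit constructions are a basic tool for understanding Transformer-based language models, since they show which components a computation requires \citep{cookbook}. For Rotary Positional Encoding (RoPE; \citealp{su}), they have helped explain how a head can attend either to a location or to a symbol \citep{barbero,urrutia25}.

Recently, \citet{urrutia26} found that models trained on two multi-hop tasks work by iterating two functions, Selective Index (Index, for short) and Retrieval. Their main theorem, Feasibility (their Theorem~3.1), realizes each function with a single two-dimensional RoPE head. Index is the harder one, because it copies \emph{conditionally}: an integer is replaced by the token it points to only if that token is a letter. Their head attends to that token in either case. A value matrix then erases integers and amplifies letters, and the result competes with the residual stream. The authors check the output under average hard attention, in three cases for Index and two for Retrieval, and transfer the conclusion to softmax by a convergence and continuity lemma.

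In this work we let the keys make the decision. We keep the Index queries of \citet{urrutia26}, as well as their Retrieval queries and keys (Appendix~\ref{app:related} discusses related work). Our contributions are as follows:

\begin{enumerate}
\item We show that Index is an \emph{unconditional} copy from the nearest key, once the key of each integer is placed just beside the location it points to.
\item We deduce both halves of the Feasibility theorem from the triangle inequality and a majority argument. The result is slightly stronger than the original, since both heads are attention-only and the Index head is correct on all sequences up to the given length.
\item We give a brief derivation of the discrepancy bounds that accompany the theorem, correcting a counting slip in each.
\end{enumerate}

\section{Preliminaries}

\subsection{The Index and Retrieval functions}

Let $\Letters$ be a finite set of letters and let $\Ints=\{1,\dots,m\}$. An input is written $\bar\sigma=(\sigma_1,\dots,\sigma_n)$.

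\paragraph{Number task.} The vocabulary is $\Letters\cup\Ints$. Put $s(\sigma)=\sigma$ for an integer and $s(\sigma)=0$ for a letter, and call $a_i=i-s(\sigma_i)$ the \emph{address} of position $i$. Then
\[
\Index(\bar\sigma)_i=
\begin{cases}
\sigma_{a_i}&\text{if $a_i\ge1$ and $\sigma_{a_i}\in\Letters$},\\
\sigma_i&\text{otherwise}.
\end{cases}
\]
This is the definition of \citet{urrutia26}, with the convention that an integer pointing outside the input is left unchanged. We allow all sequences, and so in particular those valid for the number task.

\paragraph{Letter task.} Tokens are pairs $\sigma=(\sigma^L,\sigma^R)\in\Letters\times(\Letters\cup\Ints)$. An input is \emph{proper} if, whenever $\sigma_i^R$ is a letter, some position $j\le i$ has $\sigma_j^L=\sigma_i^R$ and all such positions hold the same token. That token is $\Retr(\bar\sigma)_i$. When $\sigma_i^R$ is an integer, $\Retr(\bar\sigma)_i=\sigma_i$. As in \citet{urrutia26}, Retrieval is defined on proper inputs.

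\subsection{Simple RoPE Transformers}

Let $e_\sigma$ be the one-hot vector of a token in a finite vocabulary $\Sigma$, and let $\rho(x)$ be the rotation of the plane by $x$. A \emph{simple Transformer with angle $\theta$} is given by matrices $W^Q,W^K\in\mathbb R^{2\times|\Sigma|}$. For $j\le i$, it computes
\[
\lambda_{ij}=\bigl\langle\rho(i\theta)W^Qe_{\sigma_i},\,\rho(j\theta)W^Ke_{\sigma_j}\bigr\rangle,\qquad
w_{ij}=\frac{\exp\lambda_{ij}}{\sum_{l\le i}\exp\lambda_{il}},\qquad
y_i=\sum_{j\le i}w_{ij}e_{\sigma_j}.
\]
Its output at position $i$ is the token whose coordinate in $y_i$ is strictly largest. This is the one-layer, one-head model of \citet{urrutia26}, restricted to identity values and no residual stream.

We specify the matrices by a scale $\beta>0$ and two angles $q(\sigma),k(\sigma)$ for each token:
\[
W^Qe_\sigma=\beta\,(\cos q(\sigma),\sin q(\sigma))^\top,\qquad
W^Ke_\sigma=(\cos k(\sigma),\sin k(\sigma))^\top.
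\]
Write $\|x\|\in[0,\pi]$ for the distance from $x$ to $2\pi\mathbb Z$. Then
\begin{equation}\label{eq:dist}
\lambda_{ij}=\beta\cos d_{ij},\qquad\text{where}\quad
d_{ij}=\bigl\|q(\sigma_i)-k(\sigma_j)+(i-j)\theta\bigr\|
\end{equation}
is the angle between the rotated query and the rotated key. We say that position $t$ has the \emph{nearest key} for $i$ if $t$ is the unique minimizer of $d_{ij}$ over $j\le i$.

\section{Results}

\subsection{One geometric mechanism for the Index and Retrieval functions}

\begin{theorem}[Feasibility]\label{thm:feas}
Let $n_0>1$ and $\omega=2\pi/|\Letters|$.
\begin{enumerate}
\item[(i)] If $\|t\theta\|>0$ for all integers $1\le t<n_0+m$, then some simple Transformer $T_\Index$ with angle $\theta$ satisfies $T_\Index(\bar\sigma)=\Index(\bar\sigma)$ on all inputs of length at most $n_0$.
\item[(ii)] If $0<\theta<\omega/(2n_0)$, then some simple Transformer $T_\Retr$ with angle $\theta$ satisfies $T_\Retr(\bar\sigma)=\Retr(\bar\sigma)$ on all proper inputs of length at most $n_0$.
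\end{enumerate}
\end{theorem}

The angle $\theta=\omega/(2n_0+2m)$ meets both conditions, so this contains Theorem~3.1 of \citet{urrutia26}. Part (i) also covers every irrational multiple of $\pi$, and part (ii) has the same range of angles as the original construction.

The proof is in Appendices~\ref{app:index} and~\ref{app:retrieval}. The new step concerns Index. Position $i$ sends its query to the point $a_i\theta$ of the circle. A letter puts its key exactly on its own query, while an integer $s$ puts its key at a small distance $\delta/s$ from its own query. If the address holds a letter, the key of that letter is nearest. If not, the only keys nearby belong to integers pointing to this same address. Among those visible from $i$, the one at $i$ has jumped the farthest, so its key is nearest and the position copies itself. Here is an example:
\begin{center}
\begin{tabular}{lcccccc}
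\toprule
Position & 1&2&3&4&5&6\\
\midrule
Token & b&a&2&1&2&4\\
Rotated query & $\theta$&$2\theta$&$\theta$&$3\theta$&$3\theta$&$2\theta$\\
Rotated key & $\theta$&$2\theta$&$\theta+\delta/2$&$3\theta+\delta$&$3\theta+\delta/2$&$2\theta+\delta/4$\\
Position with the nearest key & 1&2&1&4&5&2\\
Output & b&a&b&1&2&a\\
\bottomrule
\end{tabular}
\end{center}
Since the nearest key now always belongs to the correct output, it is enough to give it more than half of the attention.

\begin{remark}\label{rem:pos}
The keys of $T_\Index$ depend on the token. The original Index head has constant keys and is therefore purely positional, a property that the Feasibility theorem does not require. If it is wanted, the same majority argument verifies the original head, with its value matrix and residual stream, on inputs whose addresses are all positive (Appendix~\ref{app:pos}).
\end{remark}

\subsection{Robustness Analysis}

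\citet{urrutia26} also bound the gap between the correct logit and its best competitor. This concerns the positional head of Remark~\ref{rem:pos} and the head of $T_\Retr$, and is not used in the proof of Theorem~\ref{thm:feas}. As in their calculation, we take $\beta=1$ and query from the last position. For Retrieval, the competitor ranges over all wrong letters at all positions, whether or not they occur there. Fix a numbering $\phi\colon\Letters\to\{1,\dots,|\Letters|\}$.

\begin{definition}[Discrepancy]
For an input to Index with $s=s(\sigma_n)<n$, let
\[
\Delta_\Index(\bar\sigma)=1-\max_{1\le j\le n,\ j\ne n-s}\cos((n-s-j)\theta).
\]
For a proper input whose last position is to copy position $t$, let
\[
\Delta_\Retr(\bar\sigma)=\cos((n-t)\theta)-\max_{x\in\Letters\setminus\{\sigma_t^L\},\ 1\le j\le n}\cos\bigl((\phi(\sigma_t^L)-\phi(x))\omega+(n-j)\theta\bigr).
\]
\end{definition}

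\begin{theorem}[Robustness]\label{thm:rob}
Let $n>1$ and $|\Letters|\ge2$, and put $N=\max\{n-s,s+1\}$. For every $\theta$,
\[
\Delta_\Index(\bar\sigma)\le\min\Bigl\{1-\cos\theta,\ \frac{2\pi^2}{N^2}\Bigr\},\qquad
\Delta_\Retr(\bar\sigma)\le1-\cos(\omega-(n-1)\theta).
\]
In particular, since $N>n/2$, we have $\Delta_\Index(\bar\sigma)\le8\pi^2/n^2$.
\end{theorem}

See Appendix~\ref{app:rob} for the proof.

\begin{remark}
Theorem~3.2 of \citet{urrutia26} is stated for the maximum over inputs, with $n$ in place of both $N$ and $n-1$. In that form both bounds fail.
\begin{itemize}
\item On the input $(\mathrm a,\mathrm a,\mathrm a,\mathrm a,2)$ with $\pi/2<\theta<3\pi/4$, we have $\Delta_\Index=1-\max\{\cos\theta,\cos2\theta\}>1>2\pi^2/25$.
\item On the input $((\mathrm a,1),(\mathrm b,\mathrm a))$ with $|\Letters|=4$ and $0<\theta<\pi/8$, we have $\Delta_\Retr=\cos\theta-\sin\theta$. This exceeds its own square, which is $1-\cos(\omega-2\theta)$.
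\end{itemize}
The corrections leave the qualitative contrast between the two bounds intact.
\end{remark}

\section{Limitations and Future Work}

As in the original theorem, arithmetic is exact and $\beta$ depends on $n_0$. Our Index head must tell apart the shifts $\delta/(m-1)$ and $\delta/m$, so the proof calls for a larger $\beta$ than it does for the positional head. We do not claim that training finds our construction; the experiments of \citet{urrutia26} point to aligned keys. It would be interesting to test whether models trained without a residual stream learn shifted keys instead.

\appendix

\section{Related Work}\label{app:related}

\paragraph{RoPE constructions.} \citet{barbero} select a fixed offset by rotating the query against RoPE, and \citet[Lemma~H.6]{chen} give a quantitative version. \citet{urrutia25}, from whom we borrow the word ``simple'', solve unconditional indexing and retrieval tasks at the last position with one head. These constructions do not treat the conditional copy in Index. The only earlier proof of the Feasibility theorem that we know is the original one of \citet{urrutia26}. Our Retrieval head is theirs, up to the numbering of the letters. We shorten its analysis by noting that the latest match always wins, so that there are no ties to consider.

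\paragraph{Soft and hard attention.} Scaling logits by the inverse of their gap is standard \citep{edelman,cookbook,yang}, and Lemma~\ref{lem:majority} is an elementary instance. Such an estimate could replace the limiting lemma of the original proof. That alone would leave two architectures, the selective value matrix, and the case analysis of the residual stream. The shifted keys remove all three.

\paragraph{Default keys and tie-breaking.} \citet{sanford} match residues on a circle and use an added blank token as a default. \citet{barbero} describe a trained head that falls back on the initial token through a separate frequency band. Small reciprocal terms, depending on the position, are used to break ties by \citet{cookbook,yang}. Our shift combines these two ideas. The default is the querying token itself, and it requires no extra token, coordinate or frequency.

\section{Proofs of Theorem~\ref{thm:feas} and Theorem~\ref{thm:rob}}

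\subsection{Selective Index function}\label{app:index}

\paragraph{Query and Key angles.} Choose $\delta>0$ with $\|t\theta\|>2\delta$ for $1\le t<n_0+m$. Put $\varepsilon(\sigma)=0$ for a letter and $\varepsilon(\sigma)=\delta/\sigma$ for an integer, and set
\[
q(\sigma)=-s(\sigma)\theta,\qquad k(\sigma)=q(\sigma)+\varepsilon(\sigma).
\]

\paragraph{Nearest key.} By \eqref{eq:dist}, $d_{ij}=\|(a_i-a_j)\theta-\varepsilon(\sigma_j)\|$. All addresses lie between $1-m$ and $n_0$, so
\[
d_{ij}=\varepsilon(\sigma_j)\le\delta\quad\text{if }a_j=a_i,\qquad\qquad
d_{ij}>2\delta-\delta=\delta\quad\text{if }a_j\ne a_i.
\]
Since $j=i$ is of the first kind, we need only minimize $\varepsilon(\sigma_j)$ over the positions $j\le i$ with $a_j=a_i$, that is, with $s(\sigma_j)=j-a_i$. If position $a_i$ holds a letter, it is one of them, and the only one with $\varepsilon=0$. Otherwise they all hold integers, and $\varepsilon(\sigma_j)=\delta/(j-a_i)$ is smallest at $j=i$ alone. Hence the position with the nearest key holds $\Index(\bar\sigma)_i$, and the following lemma gives Theorem~\ref{thm:feas}(i).

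\begin{lemma}[Majority]\label{lem:majority}
For any $q,k,\theta$ and $n_0>1$, there is $\beta>0$ with the following property on all inputs of length at most $n_0$. If $t$ has the nearest key for $i$, then $w_{it}>1/2$, and the output at $i$ is $\sigma_t$.
\end{lemma}

\begin{proof}
The distance $d_{ij}$ depends only on $(\sigma_i,\sigma_j,i-j)$, so it takes finitely many values. Choose $\beta$ so that distinct values of $\beta\cos d_{ij}$ differ by at least $\log n_0$. Cosine is strictly decreasing on $[0,\pi]$, so $w_{ij}\le w_{it}/n_0$ for each of the fewer than $n_0$ positions $j\ne t$. Summing gives $1-w_{it}<w_{it}$. Thus the probability vector $y_i$ has more than half of its mass on $\sigma_t$.
\end{proof}

\subsection{Retrieval function}\label{app:retrieval}

\paragraph{Query and Key angles.} Number the letters by $\phi\colon\Letters\to\{1,\dots,|\Letters|\}$. Let $r(\sigma)=\sigma^R$ if this is a letter, and $r(\sigma)=\sigma^L$ otherwise. Set
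\[
q(\sigma)=\phi(r(\sigma))\,\omega,\qquad k(\sigma)=\phi(\sigma^L)\,\omega.
\]

\paragraph{Nearest key.} Distinct letters are at least $\omega$ apart on the circle, and $0\le(i-j)\theta<\omega/2$. So \eqref{eq:dist} gives
\[
d_{ij}=(i-j)\theta<\omega/2\quad\text{if }\sigma_j^L=r(\sigma_i),\qquad\qquad
d_{ij}>\omega/2\quad\text{otherwise}.
\]
The nearest key is therefore at the last $j\le i$ with $\sigma_j^L=r(\sigma_i)$. If $\sigma_i^R$ is an integer, this is $i$ itself. If $\sigma_i^R$ is a letter, it exists by properness. In both cases it holds $\Retr(\bar\sigma)_i$, and Lemma~\ref{lem:majority} gives Theorem~\ref{thm:feas}(ii). \qed

\subsection{Proof of Remark~\ref{rem:pos}}\label{app:pos}

The original head has $q(\sigma)=-s(\sigma)\theta$, $k(\sigma)=0$, and output vector
\[
y_i=e_{\sigma_i}+2\sum_{j\le i,\ \sigma_j\in\Letters}w_{ij}e_{\sigma_j}.
\]
For $\theta$ as in Theorem~\ref{thm:feas}(i), the distance $d_{ij}=\|(a_i-j)\theta\|$ vanishes only at $j=a_i$. With $\beta$ from Lemma~\ref{lem:majority}, the other positions add less than $1$ to $y_i$ in total. If $\sigma_{a_i}$ is a letter, its coordinate exceeds $1$. No other coordinate does, because $\sigma_i$ is either that letter or an integer. If $\sigma_{a_i}$ is an integer, then so is $\sigma_i$, whose coordinate is $1$ while all others are smaller. \qed

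\subsection{Discrepancy computation}\label{app:rob}

For Index, the numbers $|n-s-j|$ with $j\ne n-s$ take exactly the values $1,\dots,N-1$, and $N\ge2$. Hence
\[
\Delta_\Index(\bar\sigma)=\min_{1\le u<N}(1-\cos u\theta)\le1-\cos\theta.
\]
We now use Dirichlet's pigeonhole argument, as the original proof does. Two of the $N$ points $0,\theta,\dots,(N-1)\theta$ lie within $2\pi/N$ of each other on the circle. So some $1\le u<N$ satisfies $1-\cos u\theta\le\|u\theta\|^2/2\le2\pi^2/N^2$.

For Retrieval, bound the first term by $1$. In the maximum, take $j=1$ and the letter $x$ with $\phi(x)\equiv\phi(\sigma_t^L)+1\pmod{|\Letters|}$. This competitor has logit $\cos(\omega-(n-1)\theta)$, which proves Theorem~\ref{thm:rob}. \qed

\end{document}
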